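# Attribute reduction of formal decision contexts and the identities of their concept lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which concept lattices allow rule-preserving attribute reduction without constructing the lattice. It treats the six kinds of decision rules whose premises are formal or property-oriented concepts. The premise lattice ranges over an arbitrary class of finite lattices closed under sublattices and finite products.

For computing all reductions of contexts without reducible or repeated attributes, the dividing line is modularity. Polynomial-size discernibility matrices always exist exactly when the class is modular and its projective geometries have bounded rank. Quasi-polynomial size suffices for the other modular classes. Every non-modular class requires exponential size in the worst case.

For computing one reduction, the dividing line is a pair of explicit identities. If they hold, a reduction is found in time polynomial in the context and linear in the size of the largest subdirectly irreducible factor of the lattice. If one fails, the problem is NP-hard even for factors of bounded size. This gives a polynomial versus NP-hard dichotomy for all finitely generated lattice varieties and all meet-semidistributive classes. For modular lattices and contexts of size $n$, time $n^{O(\log n)}$ suffices, and this is optimal under the Exponential Time Hypothesis.

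**Keywords:** formal concept analysis, formal decision context, attribute reduction, discernibility matrix, lattice variety

## 1. Introduction

Formal concept analysis, founded by Wille [1], organizes a table of objects and attributes into a lattice of concepts. Rough set operators give two further lattices, those of property-oriented and object-oriented concepts [3, 4]. Each of these lattices can be exponentially larger than the table.

Attribute reduction looks for minimal sets of attributes that retain a chosen part of this structure. Its two main tools are clarification and reduction [2] and the discernibility matrix [5, 6]. When the whole lattice is to be retained, the first tool works directly on the table, and Konecny [7] showed that it outperforms matrices built from the lattice.

In a formal decision context (Fdc) the attributes are split into conditions and decisions, and one wants to retain the decision rules. Li, Mei and Lv [8] treated rules between formal concepts, and Qin, Li and Pei [9] treated rules between object-oriented or property-oriented concepts. Hu and Qin [10] studied two mixed kinds with object-oriented premises. They showed that one of the two lattices can be avoided in rule acquisition, and they proposed attribute reduction for other kinds of rules as further work. Their discernibility matrix is still indexed by the concepts of the premise lattice.

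One purpose of reduction is to make the lattice cheaper to construct, so it matters when reduction can be done without the lattice. The closest complexity results known to us concern rule acquisition. Babin and Kuznetsov [11] proved that the most general premises for one decision attribute cannot be listed in output-polynomial time unless P = NP. Elbassioni [12] solved the corresponding dualization problem in quasi-polynomial time for distributive lattices. Listing the rules does not give efficient reduction, because there may be exponentially many.

We study the question for formal or property-oriented premises and conclusions of any of the three kinds. The results apply to every class of lattices closed under sublattices and finite products, and so to the finite members of every lattice variety. For contexts without reducible or repeated attributes, Theorem 3.9 determines when the discernibility matrix can be made small. Theorem 4.7 determines, assuming P ≠ NP, when subdirect decomposition makes one reduction easy to find. The two answers differ. In the variety generated by the pentagon, one reduction can be found in polynomial time, although some contexts have only exponentially large discernibility matrices.

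Section 2 fixes the terminology. Section 3 treats discernibility matrices and the listing of all reductions. Section 4 treats the computation of one reduction, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Formal contexts and lattices

In a formal context $(U,M,I)$, let $m^\downarrow$ be the set of objects having attribute $m$. We identify a concept with its extent. Thus:

- the *formal concepts* are the intersections of sets $m^\downarrow$;
- the *property-oriented concepts* are the intersections of sets $U\setminus m^\downarrow$;
- the *object-oriented concepts* are the unions of sets $m^\downarrow$.

The empty intersection is $U$ and the empty union is $\emptyset$.

Lattices are finite, except where varieties are mentioned. We write $x\prec y$ when $y$ covers $x$. A join-irreducible element $j$ has a unique lower cover $j_*$, and a meet-irreducible element $e$ has a unique upper cover $e^*$. An *SP-class* is a class of finite lattices closed under isomorphisms, sublattices and finite direct products. We use the following standard facts [13].

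**(F1)** A non-modular lattice has the pentagon $N_5$ as a sublattice. In a modular lattice, $t\mapsto t\vee z$ is an isomorphism from $[z\wedge w,w]$ onto $[z,z\vee w]$. In particular, $z\wedge w\prec w$ iff $z\prec z\vee w$.

**(F2)** A modular lattice whose top is a join of atoms is a direct product of subspace lattices of irreducible projective geometries. Such a factor of length $r$ has at least $2^r-1$ atoms. If $r\ge4$, it is the subspace lattice of $\mathbb F_q^r$ for some $q$, and so contains the subspace lattice of $\mathbb F_p^r$ for a prime $p$.

**(F3)** (Jónsson [14].) A subdirectly irreducible lattice in the variety generated by a class $\mathcal K$ is a homomorphic image of a sublattice of an ultraproduct of members of $\mathcal K$. If $\mathcal K=\{K\}$ with $K$ finite, it has at most $|K|$ elements.

### 2.2. Decision rules and reductions

A Fdc $\mathfrak C=(U,M,I,N,J)$ consists of a conditional context $(U,M,I)$ and a decision context $(U,N,J)$. Its size is $n=|U|+|M|+|N|$. Fix a kind of premise, formal or property-oriented, and any of the three kinds of conclusion. All results hold for each of these six choices. The next definition follows [10].

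**Definition 2.1.** A *decision rule* $O\to Y$ consists of a conditional concept $O$ and a decision concept $Y$ of the chosen kinds, with $\emptyset\ne O\subseteq Y\ne U$.

A set $E\subseteq M$ is *consistent* if, for every rule $O\to Y$, the subcontext with conditional attributes $E$ has a rule $O_1\to Y_1$ with $O\subseteq O_1\subseteq Y_1\subseteq Y$. A *reduction* is a minimal consistent set.

**Definition 2.2.** A *discernibility family* is a family $\mathcal D$ of subsets of $M$ such that $E$ is consistent iff $E$ meets every member of $\mathcal D$.

The nonempty entries of any correct discernibility matrix form such a family, and the reductions are its minimal transversals. Every discernibility family contains the complement of each maximal inconsistent set $E$. Indeed, some member $D$ misses $E$, and $M\setminus D$ is inconsistent, so $M\setminus D=E$.

Complementing $I$ turns property-oriented premises into formal ones, in all subcontexts at once. We therefore assume that premises are formal concepts. Let $L$ be their lattice, with $|L|>1$. We say that $\mathfrak C$ is *over* a class $\mathcal V$ if $L\in\mathcal V$.

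We identify an attribute $e$ with $e^\downarrow\in L$. The *object concept* of an object is the least element of $L$ containing it. Every element of $L$ is a meet of attributes and a join of object concepts. Hence joins, meets, covering tests and the lists of irreducible elements are computable in polynomial time. Chains in $L$ have length at most $|U|$.

Call $\mathfrak C$ *reduced* if its conditional attributes are the meet-irreducible elements of $L$, each occurring once. Deleting reducible and repeated attributes takes polynomial time and does not change $L$. A reduction of the resulting Fdc is a reduction of the original one.

For $E\subseteq M$ and $x\in L$, put
$$c_E(x)=\bigwedge\{e\in E: x\le e\}.$$
This is the least concept of the subcontext that contains $x$.

Only polynomially many conclusions matter. According to whether conclusions are formal, property-oriented or object-oriented, let $\mathcal Y_0$ consist of the sets
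$$d^\downarrow\ (d\in N),\qquad U\setminus d^\downarrow\ (d\in N),\qquad\text{or}\qquad \bigcup\{d^\downarrow:g\notin d^\downarrow\}\ (g\in U).$$
These are decision concepts. Any decision concept missing an object $g$ lies in a member of $\mathcal Y_0$ missing $g$.

Discard $U$ and those members of $\mathcal Y_0$ that contain no object concept. For each remaining $Y$, the object concepts of the objects outside $Y$ form a set $A\subseteq L$, called a *block*. An element $x\in L$ is *$A$-free* if no $a\in A$ satisfies $a\le x$. This is equivalent to $x\subseteq Y$.

**Lemma 2.3.** *A set $E$ is consistent iff, for every block $A$, the map $c_E$ sends $A$-free elements to $A$-free elements. If $E$ is inconsistent, there are a block $A$, an element $a\in A$ and a covering pair $x\prec x'$ such that*
$$x\text{ is }A\text{-free},\qquad a\le x'\le c_E(x).\tag{1}$$

*Proof.* By definition, $E$ is consistent iff $c_E(O)\subseteq Y$ for every rule $O\to Y$. By the stated property of $\mathcal Y_0$, it is enough to check its retained members. Each of them contains a nonempty concept, so by monotonicity of $c_E$ we may also allow $O=\emptyset$. This proves the first assertion.

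Suppose $x_0$ is $A$-free and $c_E(x_0)$ is not. On a maximal chain from $x_0$ to $c_E(x_0)$, let $x$ be the last $A$-free element and $x'$ the next element. Since $c_E(x)=c_E(x_0)$, condition (1) holds for some $a\in A$. ∎

In particular, supersets of consistent sets are consistent. One reduction can therefore be found with $|M|$ consistency tests, by trying to delete each attribute in turn.

**Lemma 2.4.** *Let $L$ be a lattice and let $A_1,\dots,A_t$ be nonempty subsets of $L\setminus\{0\}$. There is a reduced Fdc with premise lattice $L$ and blocks $A_1,\dots,A_t$. Its size is linear in $\sum|A_i|$ plus the number of irreducible elements of $L$.*

*Proof.* Let $U$ be the disjoint union of $\{0\}$, the set of join-irreducibles, and copies of $A_1,\dots,A_t$. Let $M$ be the set of meet-irreducibles and let $I$ be the order relation. The concept lattice is $L$, and each object has itself as object concept.

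Let $Y_i$ be $U$ minus the copy of $A_i$. Take decision attributes with extents $Y_i$, or $U\setminus Y_i$ if conclusions are property-oriented. In all three cases the retained members of $\mathcal Y_0$ are the sets $Y_i$. ∎

We can *force* an attribute $e$ by adding the block of all join-irreducibles not below $e$. Its free elements are those below $e$. As $e$ is meet-irreducible, the condition of Lemma 2.3 for this block holds iff $e\in E$.

## 3. Discernibility matrices and the computation of all reductions

Throughout this section Fdcs are reduced.

### 3.1. A discernibility matrix for modular concept lattices

Let $L$ be modular. Its *projective rank* $r(L)$ is the greatest length of an interval that is the subspace lattice of an irreducible projective geometry. Every upper cover of an element $u$ is the join of $u$ with an object concept. So (F2) gives
$$r(L)\le\log_2(|U|+1).\tag{2}$$

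**Definition 3.1.** Let $a$ be an object concept, $m$ an attribute with $a\wedge m\prec a$, and $G$ a set of object concepts below $m$. Put
$$y(G)=(a\wedge m)\vee\bigvee G,\qquad D(a,m,G)=\{e\in M: y(G)\le e,\ a\not\le e\}.$$
The triple $(a,m,G)$ is *admissible* if for each $g\in G$ some $e\in D(a,m,G\setminus\{g\})$ satisfies $g\not\le e$.

The next lemma is in the spirit of Huhn's theorem relating weak distributive laws to projective geometries [15].

**Lemma 3.2.** *If $L$ is modular and $(a,m,G)$ is admissible, then $|G|\le r(L)-1$.*

*Proof.* Write $G=\{g_1,\dots,g_k\}$ and let $e_i$ be the attribute provided for $g_i$. Put $u=m\wedge e_1\wedge\dots\wedge e_k$. Then $u\wedge a=a\wedge m\prec a$, so $u_0=u\vee a$ covers $u$.

For $1\le i\le k$, the element $m\wedge\bigwedge_{l\ne i}e_l$ is above $g_i$ and hence strictly above $u$. Choose a cover $u_i$ of $u$ below it. Then $u_i\not\le e_i$, while $u_i\le e_l$ for $l\neq i$. Also $u_1,\dots,u_k\le m$ and $u_0\not\le m$. So the joins $u_1,\ u_1\vee u_2,\ \dots,\ u_1\vee\dots\vee u_k\vee u_0$ increase strictly. By (F1), the interval $H=[u,u_0\vee\dots\vee u_k]$ has length $k+1$.

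We have $e_i\wedge u_0=e_i\wedge u_i=u$. By (F1), both $e_i\vee u_0$ and $e_i\vee u_i$ cover $e_i$, so both equal $e_i^*$. Thus $e_i\prec e_i\vee u_0\vee u_i$, and (F1) gives
$$e_i\wedge(u_0\vee u_i)\prec u_0\vee u_i.$$
The left side is an atom of $H$ different from $u_0$ and $u_i$.

In a direct product, the join of atoms from different factors has no third atom below it. So $u_0,\dots,u_k$ all lie in one factor of the decomposition (F2) of $H$. Their join is the top of $H$, so there is only one factor. Hence $k+1\le r(L)$. ∎

**Algorithm 1: Construction of a discernibility family**

*Input:* a reduced Fdc with modular premise lattice.
*Output:* a discernibility family.

1) Compute the blocks.
2) For each pair $(a,m)$ with $a\wedge m\prec a$, generate the admissible triples $(a,m,G)$. Start from $G=\emptyset$ and add one element at a time.
3) Output $D(a,m,G)$ if $y(G)$ is $A$-free for some block $A$ containing $a$.

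**Theorem 3.3.** *For a reduced Fdc with modular premise lattice of projective rank $r$, Algorithm 1 outputs a discernibility family with at most $n^{r+1}$ members. It runs in time $n^{r+O(1)}$.*

*Proof.* Admissibility passes to subsets of $G$, so step 2 finds all admissible triples. By Lemma 3.2 there are at most $|U||M|(|U|+1)^{r-1}\le n^{r+1}$ of them. Each needs polynomial work.

If $E$ misses an output set $D(a,m,G)$, then $a\le c_E(y(G))$. So $E$ is inconsistent by Lemma 2.3.

Conversely, let $E$ be inconsistent and take $A,a,x,x'$ as in (1). Then $x'=x\vee a$, so $a\wedge x\prec a$. Choose an attribute $m\ge x$ with $a\not\le m$. Then $a\wedge m=a\wedge x$.

Choose an inclusion-minimal set $G$ of object concepts below $x$ such that $D(a,m,G)$ misses $E$. One exists, because taking all of them gives $y(G)=x$, and $a\le c_E(x)$. By minimality, for each $g\in G$ some $e\in E$ belongs to $D(a,m,G\setminus\{g\})$. Since $e\notin D(a,m,G)$, we have $g\not\le e$. So the triple is admissible. As $y(G)\le x$ is $A$-free, the algorithm outputs $D(a,m,G)$. ∎

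**Example 3.4.** Consider the Fdc in Table 1, with formal conclusions. Its premise lattice is the product of the diamond $M_3$ and a two-element chain, so $r=2$.

*Table 1. A Fdc with modular premise lattice*

| | $\alpha$ | $\beta$ | $\gamma$ | $\delta$ | $d_1$ | $d_2$ |
|---|---|---|---|---|---|---|
| 1 | × | | | × | | × |
| 2 | | × | | × | | |
| 3 | | | × | × | | |
| 4 | × | × | × | | × | × |

The two blocks come from the objects $1,2,3$ and from the objects $2,3$. Triples with $G=\emptyset$ give $\{\beta,\gamma\}$, $\{\alpha,\gamma\}$ and $\{\alpha,\beta\}$. The only other output is $\{\alpha\}$, obtained when $G$ consists of the concept of object 1. The discernibility function is $\alpha\wedge(\beta\vee\gamma)$, and the reductions are $\{\alpha,\beta\}$ and $\{\alpha,\gamma\}$.

### 3.2. Lower bounds and the classification

We first show that the exponent in Theorem 3.3 must grow linearly with $r$.

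Let $p$ be a prime. Let $P(p,k,\ell)$ be the lattice of subspaces of $\mathbb F_p\times\mathbb F_p^k\times\mathbb F_p^\ell$ under *reverse* inclusion. By duality it is isomorphic to the usual subspace lattice. Its meet-irreducibles are the *points*, that is, the one-dimensional subspaces. For a subspace $X$, the element $c_E(X)$ is the span of the points of $E$ inside $X$.

Let $A_0$ be the set of hyperplanes containing $0\times0\times\mathbb F_p^\ell$. A subspace is $A_0$-free iff it projects onto $\mathbb F_p\times\mathbb F_p^k$.

**Lemma 3.5.** *For every prime $p$ and every $r\ge4$, some reduced Fdc has the subspace lattice of $\mathbb F_p^r$ as premise lattice and has no discernibility family with fewer than $n^{(r-2)/4}$ members.*

*Proof.* Take $k+1=\lceil r/2\rceil$ and $\ell=\lfloor r/2\rfloor$. Apply Lemma 2.4 to $P(p,k,\ell)$ with the single block $A_0$. Then $n\le3(p^r-1)+2\le p^{r+2}$.

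If $E$ is inconsistent, its points fail to span some subspace $X$ of dimension at least $k+1$. So $E$ omits all points of $X$ outside some hyperplane of $X$. These are at least $p^k$ points.

For a linear map $f:\mathbb F_p\times\mathbb F_p^k\to\mathbb F_p^\ell$, let $E_f$ omit exactly the $p^k$ points spanned by the vectors $(1,\xi,f(1,\xi))$. The graph of $f$ is $A_0$-free. Its image under $c_{E_f}$ lies in the hyperplane where the first coordinate is zero, and this hyperplane belongs to $A_0$. So $E_f$ is inconsistent, and it is maximal by the previous paragraph.

Different maps give different sets $E_f$. There are $p^{\lfloor r^2/4\rfloor}\ge n^{(r-2)/4}$ maps. ∎

The other lower bounds use the following construction. Let $K$ be a lattice that is the disjoint union of two intervals $[0,m]$ and $[j,1]$. Put
$$K^{[k]}=[0,m]^k\cup[j,1]^k.$$
This is a sublattice of $K^k$. In both lattices, call the elements of the first part *lower* and those of the second part *upper*. A bold letter denotes a constant tuple. For $t\in K$, let $t^{(i)}$ and $t_{(i)}$ be the greatest and least elements of $K^{[k]}$ with $i$-th coordinate $t$.

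**Lemma 3.6.** *The meet-irreducibles of $K^{[k]}$ are the elements $e^{(i)}$ with $e$ meet-irreducible in $K$. Every join-irreducible has the form $t_{(i)}$.*

*Suppose $E$ contains all upper meet-irreducibles. Then $c_E(x)\le x\vee\mathbf j$. Equality holds if no lower member of $E$ is above $x$, and otherwise $c_E(x)$ is lower.*

*Proof.* We have $x\le t^{(i)}$ iff $x_i\le t$. So every $x$ is a meet of elements $e^{(i)}$ with $e$ meet-irreducible. Each such $e^{(i)}$ is meet-irreducible, since $x>e^{(i)}$ implies $x_i\ge e^*$. The statement on join-irreducibles is dual.

The meet-irreducibles above $x\vee\mathbf j$ are exactly the upper ones above $x$. This gives the remaining claims. ∎

Now take $K=N_5$, with $0<e<m<1$ and $0<j<1$. The attributes of $N_5^{[k]}$ are $\mathbf m$, the $e^{(i)}$ and the $j^{(i)}$. The one-element block $\{e_{(i)}\}$ forces $j^{(i)}$, since its free elements are those below $j^{(i)}$.

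For nonempty $T\subseteq\{1,\dots,k\}$, let $e_T$ have coordinate $e$ on $T$ and $0$ elsewhere. For a family $\mathcal T$ of such sets, put
$$A_{\mathcal T}=\{\mathbf j\}\cup\{e_T:T\in\mathcal T\}.$$

**Lemma 3.7.** *Let $E$ contain all $j^{(i)}$, and put $S=\{i:e^{(i)}\in E\}$. Then $c_E$ preserves $A_{\mathcal T}$-freeness iff $\mathbf m\in E$ or $S$ contains a member of $\mathcal T$.*

*Proof.* An element $x$ is $A_{\mathcal T}$-free iff it is lower and $\{i:x_i\ne0\}$ contains no member of $\mathcal T$. For such $x$, no $e_T$ is below $x\vee\mathbf j$. So $c_E(x)$ fails to be free iff it is upper.

By Lemma 3.6, this happens iff $\mathbf m\notin E$ and $x_i=m$ for all $i\in S$. A free element with $x_i=m$ on $S$ exists iff $S$ contains no member of $\mathcal T$. ∎

Let $R$ be the number of reductions. A listing algorithm is *output-quasi-polynomial* if it runs in time $2^{(\log(n+R))^{O(1)}}$.

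**Theorem 3.8.** *Consider reduced Fdcs whose premise lattices have the form $N_5^{[k]}$.*

*(1) There are arbitrarily large such Fdcs for which every discernibility family has $2^{\Omega(n)}$ members.*

*(2) If their reductions can be listed in output-quasi-polynomial time, then every problem in NP is solvable in quasi-polynomial time.*

*Proof.* In both parts, force all $j^{(i)}$ by the one-element blocks above.

(1) For even $k$, add the block $A_{\mathcal T}$, where $\mathcal T$ partitions the coordinates into pairs. Then $n=\Theta(k)$. By Lemma 3.7, omitting $\mathbf m$ and one $e^{(i)}$ from each pair gives a maximal inconsistent set. There are $2^{k/2}$ such sets.

(2) We use a device familiar from work on monotone formulas [17]. Take a nonempty CNF formula in $\nu$ variables, and index the coordinates by its $2\nu$ literals. For each clause $C$, let $\mathcal T_C$ consist of the singletons of the literals of $C$ and all $\nu$ complementary pairs of literals. Add the blocks $A_{\mathcal T_C}$.

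Call a set $S$ of literals *sufficient* if it contains a member of every $\mathcal T_C$. By Lemma 3.7, a reduction consists of the forced attributes together with either $\mathbf m$ or $\{e^{(i)}:i\in S\}$ for a minimal sufficient set $S$.

The formula is satisfiable iff some minimal sufficient set contains no complementary pair. If it is unsatisfiable, the minimal sufficient sets are exactly the pairs, so $R=\nu+1$.

Run the listing algorithm for the time allowed when $R=\nu+1$. If it has not stopped, the formula is satisfiable. If it has stopped, its output decides satisfiability. ∎

**Theorem 3.9 (All reductions).** *Let $\mathcal V$ be an SP-class, and consider reduced Fdcs over $\mathcal V$. Exactly one of the following holds.*

*(1) All members of $\mathcal V$ are modular and their projective ranks are bounded. A discernibility family can then be computed in polynomial time.*

*(2) All members are modular and their projective ranks are unbounded. A discernibility family can then be computed in time $n^{O(\log n)}$, but no polynomial bounds its minimum size.*

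*(3) Some member is not modular. The minimum size of a discernibility family is then $2^{\Omega(n)}$ for an infinite sequence of Fdcs.*

*In cases (1) and (2), all reductions can be listed in output-quasi-polynomial time. In case (3) this is impossible unless every problem in NP is solvable in quasi-polynomial time.*

*Proof.* The upper bounds follow from Theorem 3.3 and inequality (2). In case (2), fact (F2) puts subspace lattices of spaces $\mathbb F_p^r$ into $\mathcal V$ for arbitrarily large $r$, so Lemma 3.5 applies. In case (3), $\mathcal V$ contains $N_5$ and hence every $N_5^{[k]}$, so Theorem 3.8 applies.

Finally, the $R$ minimal transversals of a set family of total size $h$ can be listed in time $(h+R)^{O(\log(h+R))}$ by the algorithm of Fredman and Khachiyan [16]. Apply it to the output of Algorithm 1. ∎

The size bounds use no complexity assumption. They apply to every discernibility matrix, however its rows and columns are chosen.

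## 4. Two lattice identities and the computation of one reduction

### 4.1. A reduction method without a discernibility matrix

For elements $z,w$ of a lattice, put
$$Q(z,w)=\{t: t=(t\vee z)\wedge w\}=\{v\wedge w: v\ge z\}.$$
This set is closed under meets, and its greatest element is $w$.

**Definition 4.1.** We consider two conditions, required for all $z,w$, all $x,y\in Q(z,w)$ and all $u\in[x\wedge y,w]$:
$$(x\vee z)\wedge(y\vee z)=(x\wedge y)\vee z,\tag{Q1}$$
$$(x\vee u)\wedge(y\vee u)\wedge(z\vee u)=u.\tag{Q2}$$

Both are lattice identities. The side conditions disappear on substituting
$$x=(x_0\vee z)\wedge w,\qquad y=(y_0\vee z)\wedge w,\qquad u=(x\wedge y)\vee(u_0\wedge w).$$
Both equations hold trivially when $x$ and $y$ are comparable. They also hold when $z\le w$, since then $z\le x\wedge y$.

**Example 4.2.** Modular lattices satisfy (Q1) by (F1). They satisfy (Q2) because $(z\vee u)\wedge w=u\vee(z\wedge w)=u$.

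A lattice has *breadth at most two* if every join of three elements is a join of two of them. This includes all planar lattices. Such lattices satisfy both identities, because outside the trivial cases none of $x,y,z$ is below the join of the other two.

For counterexamples, start from the Boolean lattice with atoms $x,y,z$ and put $w=x\vee y$. Inserting a new element above $z$ and below both $x\vee z$ and $y\vee z$ violates (Q1). Inserting instead a new atom $u$ whose only upper cover is $w$ violates (Q2). Both lattices have nine elements.

**Lemma 4.3.** *In the premise lattice $L$, let $F\subseteq Q(z,w)$ be closed under meets and upward closed in $Q(z,w)$. If membership in $F$ is decidable in polynomial time, then in polynomial time one can find the least element of $F$ or decide that $F$ is empty.*

*Proof.* The set $F$ is empty iff $w\notin F$. Otherwise let $f$ be its least element. Since $f=(f\vee z)\wedge w$, it is the meet of $w$ and all attributes $e\ge z$ with $f\le e$. For an attribute $e\ge z$ we have $e\wedge w\in Q(z,w)$, so $f\le e$ iff $e\wedge w\in F$. Thus $|M|$ further tests determine $f$. ∎

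Let $s(L)$ be the largest size of a subdirectly irreducible quotient of $L$. These quotients are the factors in the subdirect decomposition of a concept lattice [2].

For a join-irreducible $j$, let $W(j)$ be the set of maximal elements not above $j$. They are meet-irreducible, so $W(j)$ is computable in polynomial time. Let $\Delta(j)$ be the set of join-irreducibles $q$ such that $q_*\le w$ and $q\not\le w$ for some $w\in W(j)$. This is the reflexive form of the usual join-dependency relation [18]. Let $\Sigma(j)$ be the set of joins of subsets of $\Delta(j)$.

**Lemma 4.4.** *For every join-irreducible $j$ we have $|\Sigma(j)|\le s(L)$. Moreover, for every $x\in L$ there is $y_0\in\Sigma(j)$ such that*
$$y_0\le x,\qquad\text{and every }w\in W(j)\text{ above }y_0\text{ is above }x.\tag{3}$$

*Proof.* Let $\equiv$ be a maximal congruence with $j\not\equiv j_*$. Its quotient is subdirectly irreducible.

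Take $q\in\Delta(j)$ with witness $w$. By maximality of $w$, we have $j\le w\vee q$. If $q\equiv q_*$, then $w\vee q\equiv w$, so $j\equiv j\wedge w\le j_*$. This contradicts $j\not\equiv j_*$. Hence $q\not\equiv q_*$.

Suppose $y\equiv y'$ with $y,y'\in\Sigma(j)$. If $q\in\Delta(j)$ and $q\le y$, then $q\equiv q\wedge y'$, which forces $q\le y'$. Thus $y\le y'$, and $y=y'$ by symmetry. This proves the bound.

For (3), let $y_0$ be the join of the members of $\Delta(j)$ below $x$. Suppose $w\in W(j)$ and $x\not\le w$. A minimal element $q$ with $q\le x$ and $q\not\le w$ is join-irreducible and has $q_*\le w$. So $q\in\Delta(j)$ and $q\le y_0$. Hence $y_0\not\le w$. ∎

**Algorithm 2: Consistency test**

*Input:* a reduced Fdc whose premise lattice satisfies (Q1) and (Q2), and a set $E\subseteq M$.
*Output:* whether $E$ is consistent.

1) For every block $A$, every $a\in A$, every join-irreducible $j$ and every initial value $y\in\Sigma(j)$, run steps 2–4.
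2) If $y$ is not $A$-free or $j\le y$, abandon this run. Otherwise, if $a\le c_E(y)$, output "inconsistent" and stop.
3) Define a set $F$ as follows.
   - (a) If $a\not\le y\vee j$, choose $w\in W(j)$ above $y$. Put $F=\{t\in Q(j,w):y\le t,\ a\le t\vee j\}$.
   - (b) Otherwise choose $e\in E$ with $y\le e$ and $a\not\le e$. Choose $w\in W(j)$ above $e$. Put $F=\{t\in Q(j,w):y\le t,\ t\not\le e\}$.
4) If $F$ is empty, abandon this run. Otherwise replace $y$ by the least element of $F$ and return to step 2.
5) If all runs are abandoned, output "consistent".

**Theorem 4.5.** *Let the premise lattice $L$ of a Fdc satisfy (Q1) and (Q2). Then a reduction can be computed in time $s(L)\,n^{O(1)}$. If $L$ is also meet-semidistributive, polynomial time suffices.*

*Proof.* We may assume that the Fdc is reduced. It is enough to analyse Algorithm 2.

*The steps are well defined.* In step 3(b), the attribute $e$ exists because $a\not\le c_E(y)$. Since $a\le y\vee j$, we have $j\not\le e$, so $w$ exists.

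In both cases $F$ is upward closed in $Q(j,w)$. In case (a) it is closed under meets by (Q1). In case (b), suppose $t_1,t_2\in F$ and $t_1\wedge t_2\le e$. Then (Q2) gives
$$e=(t_1\vee e)\wedge(t_2\vee e)\wedge(j\vee e).$$
All three terms are strictly above $e$, which contradicts meet-irreducibility. So $F$ is closed under meets in this case too, and Lemma 4.3 applies.

*Running time.* All members of $F$ are above $y$, and $y\notin F$. So $y$ increases strictly, and a run has at most $|U|+1$ rounds. The set $\Sigma(j)$ is generated from $0$ by repeated joins, in polynomial time per element. Lemma 4.4 gives the stated bound.

*Correctness.* The answer "inconsistent" is correct by Lemma 2.3. Conversely, let $E$ be inconsistent and take $A,a,x,x'$ as in (1). Choose $j$ minimal with $j\le x'$ and $j\not\le x$. Then $j$ is join-irreducible, $j_*\le x$ and $x\vee j=x'$. Consider the run for $A,a,j$ that starts from an element $y_0$ satisfying (3).

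We show that $y_0\le y\le x$ throughout this run. While this holds, $y$ is $A$-free and $j\not\le y$, so step 2 does not abandon the run. The element $w$ chosen in step 3 is above $y_0$, hence above $x$. Therefore
$$x\le(x\vee j)\wedge w<x'.$$
Since $x\prec x'$, this gives $x\in Q(j,w)$.

In case (a) we have $a\le x\vee j$. In case (b) we have $x\not\le e$, because $a\le c_E(x)$ and $a\not\le e$. So $x\in F$ in both cases, and the new value of $y$ is again below $x$. The run is never abandoned, and so it ends with the answer "inconsistent".

*The meet-semidistributive case.* Here $j\wedge w=j\wedge x$ implies $j\wedge(w\vee x)=j\wedge x$. If $w\in W(j)$ is above $j_*$, both meets equal $j_*$. So $j\not\le w\vee x$, and maximality of $w$ gives $x\le w$. Thus $y_0=j_*$ satisfies (3), and step 1 may use $\{j_*\}$ in place of $\Sigma(j)$. ∎

### 4.2. Necessity of the identities

**Theorem 4.6.** *Let $L_0$ be a finite lattice violating (Q1) or (Q2). It has a sublattice $K$ such that computing one reduction is NP-hard for reduced Fdcs with premise lattices $K^{[k]}$.*

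*Proof.* Take elements witnessing the violation and rename $z,w$ as $j,m$. Then $j\not\le m$, and
$$K=[j\wedge m,m]\cup[j,j\vee m]$$
is a sublattice made of two disjoint intervals. We choose an upper element $a$ and a set $P$ of lower meet-irreducibles of $K$.

- If (Q1) fails, put $a=(x\vee j)\wedge(y\vee j)$ and $P=\emptyset$.
- If (Q2) fails, let $v>u$ be its left side. Choose $e\in K$ maximal with $u\le e$ and $v\not\le e$. Then $e$ is meet-irreducible, is above $x\wedge y$, and is above none of $x,y,j$. Put $a=j$ and $P=\{e\}$.

Consider the set
$$\{t\in Q(j,m): a\le t\vee j,\ \ t\not\le e\text{ for all }e\in P\}.\tag{4}$$
In both cases it contains $x$ and $y$ but no element below $x\wedge y$. So its set $\Phi$ of minimal elements has at least two members, and $0\notin\Phi$. Label the members of $\Phi$ true or false, using both labels.

Take a 3-CNF formula in $k$ variables, with three distinct variables in each clause. Say that $t\in K^{[k]}$ *falsifies* a clause if, for each variable $i$ of the clause, $t_i\vee j$ is above a member of $\Phi$ whose label makes the corresponding literal false. This property depends only on $t\vee\mathbf j$ and is upward closed.

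Let the block $A$ contain $\mathbf a$. For each clause, let it also contain all lower tuples that falsify the clause and are $0$ outside its three coordinates. There are at most $|K|^3$ such tuples per clause, and they are nonzero because $0\notin\Phi$.

A tuple $t$ falsifies the clause iff it is above one of these tuples. For lower $t$, keep its three coordinates. For upper $t$, use the three members of $\Phi$ that witness falsification.

Let $E$ consist of all upper meet-irreducibles and all $e^{(i)}$ with $e\in P$. We claim that $E$ is inconsistent for the block $A$ iff the formula is satisfiable.

Suppose $t$ is $A$-free and $c_E(t)$ is not. Since $t\le c_E(t)\le t\vee\mathbf j$, the element $c_E(t)$ falsifies no clause. So $\mathbf a\le c_E(t)$. Upper tuples are fixed by $c_E$, so $t$ is lower. By Lemma 3.6, for every $i$ we have $a\le t_i\vee j$ and $t_i\not\le e$ for $e\in P$.

Hence $(t_i\vee j)\wedge m$ belongs to (4) and is above some $\varphi_i\in\Phi$. The labels of the $\varphi_i$ satisfy the formula, because $t$ falsifies no clause.

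Conversely, given a satisfying assignment, choose $\varphi_i\in\Phi$ with the assigned labels, and put $t=(\varphi_1,\dots,\varphi_k)$. If $\varphi\in\Phi$ and $\varphi\le\varphi_i\vee j$, then $\varphi\le(\varphi_i\vee j)\wedge m=\varphi_i$, so $\varphi=\varphi_i$. Therefore $t$ falsifies no clause. Being lower, it is $A$-free. Lemma 3.6 gives $c_E(t)=t\vee\mathbf j\ge\mathbf a$. This proves the claim.

Finally, force every member of $E$ and apply Lemma 2.4. The Fdc is constructed in polynomial time. If the formula is unsatisfiable, $E$ is its only reduction. If the formula is satisfiable, every reduction properly contains $E$. So any one reduction decides satisfiability. ∎

**Theorem 4.7 (One reduction).** *Let $\mathcal V$ be an SP-class.*

*(1) If all members satisfy (Q1) and (Q2), a reduction of any Fdc over $\mathcal V$ can be computed in time $s(L)\,n^{O(1)}$.*

*(2) Otherwise the problem is NP-hard, even when $s(L)$ is bounded by a constant.*

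*Suppose in addition that $\mathcal V$ lies in a finitely generated variety, or that all its members are meet-semidistributive. Then the problem is solvable in polynomial time if the two identities hold, and is NP-hard otherwise.*

*Proof.* Combine Theorems 4.5 and 4.6. The lattices $K^{[k]}$ belong to $\mathcal V$, and $s(K^{[k]})\le|K|$ by (F3). The same fact bounds $s(L)$ in every finitely generated variety. ∎

**Corollary 4.8.** *A reduction can be computed in polynomial time whenever the premise lattice lies in the variety generated by all planar lattices.*

*Proof.* The identities hold by Example 4.2. Breadth at most two is preserved by ultraproducts, sublattices and homomorphic images. By (F3), each element of a subdirectly irreducible quotient of $L$ is therefore the image of a join of at most two object concepts. Hence $s(L)\le(|U|+1)^2$. ∎

This variety contains all $N_5^{[k]}$. On the contexts of Theorem 3.8(1), Algorithm 2 is therefore exponentially faster than any method that writes down a discernibility matrix.

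The next example shows that the factor $s(L)$ cannot be dropped in general, unless P = NP.

**Example 4.9.** Let $H_1,\dots,H_k$ be nonempty subsets of a set $X$. Let $B$ be the Boolean lattice on $X\cup\{*\}$. Add a new top, and for each $i$ add an element $e_i$ that covers only $X\setminus H_i$ and is covered only by the new top.

This lattice satisfies (Q1) and (Q2). If $z\notin B$, then $Q(z,w)$ is a chain. If $z\in B$, every nontrivial instance lies inside $B$, after replacing $w=e_i$ by $X\setminus H_i$ if necessary.

Take the block $\{\{*\},H_1,\dots,H_k\}$, and let $E$ consist of all meet-irreducibles except $X$. The map $c_E$ moves only those $x\subseteq X$ that meet every $H_i$, and it adds $*$ to them. So $E$ is inconsistent iff some $x\subseteq X$ meets every $H_i$ and contains none. This is the NP-complete set splitting problem [21]. Forcing the members of $E$ shows that computing one reduction is NP-hard for these lattices.

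### 4.3. One reduction in modular lattices

The Exponential Time Hypothesis (ETH) says that 3-SAT in $\nu$ variables cannot be solved in time $2^{\varepsilon\nu}$ for some $\varepsilon>0$. It implies that 3-colourability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ [19].

**Theorem 4.10.** *(1) For Fdcs with modular premise lattices, a reduction can be computed in time $n^{r(L)+O(1)}\le n^{O(\log n)}$.*

*(2) Under ETH, no algorithm does this in time $n^{o(\log n)}$.*

*(3) Suppose a reduction can be computed in polynomial time over some modular SP-class of unbounded projective rank. Then, for every $\varepsilon>0$ and infinitely many $\nu$, 3-colourability on $\nu$ vertices has circuits of size $2^{\varepsilon\nu}$.*

*Proof.* Part (1) follows from Theorem 3.3 and inequality (2). For the other parts we encode colourings by linear maps. A related encoding is used by Lin [20].

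Fix a prime $p$ and $k\ge2$, and put $b=\lfloor k\log_3p\rfloor$. Take a graph on $\nu=kb$ vertices, split into $k$ groups of size $b$. A *label* is a pair $(i,\chi)$, where $\chi$ is a proper 3-colouring of group $i$. There are fewer than $p^{2k}$ labels.

Assign vectors $h(\lambda)\in\mathbb F_p^{6k}$ to the labels one at a time. Avoid every value $h(\lambda_1)+h(\lambda_2)-h(\lambda_3)$ formed from earlier labels, not necessarily distinct. Fewer than $p^{6k}$ values are excluded, so this is possible. Then $h$ is injective, and a sum $h(\lambda)+h(\mu)$ with $\lambda\ne\mu$ determines $\{\lambda,\mu\}$.

Let $\xi_1,\dots,\xi_k$ be the standard basis of $\mathbb F_p^k$. Call a vector $(1,\xi,\eta)$ *good* in the following cases:

- $\xi=0$ and $\eta=0$;
- $\xi=\xi_i$ and $\eta=h(i,\chi)$ for some label $(i,\chi)$;
- $\xi=\xi_i+\xi_l$ with $i<l$, and $\eta=h(i,\chi)+h(l,\chi')$, where $\chi\cup\chi'$ is a proper colouring of the two groups;
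- $\xi$ is none of the vectors $0$, $\xi_i$, $\xi_i+\xi_l$ above.

Work in $P(p,k,6k)$ with the block $A_0$. Let $E$ consist of all points except those spanned by good vectors.

Let $X$ be $A_0$-free. If $X$ contains a vector $(1,\xi,\eta)$ that is not good, then $X$ is spanned by this vector and its vectors with first coordinate zero. So $c_E(X)=X$. Otherwise $c_E(X)$ lies in the hyperplane with first coordinate zero and is not $A_0$-free.

A subspace is $A_0$-free iff it contains the graph of a linear map $f:\mathbb F_p\times\mathbb F_p^k\to\mathbb F_p^{6k}$. Thus $E$ is inconsistent iff, for some such $f$, all vectors $(1,\xi,f(1,\xi))$ are good.

For such a map, $f(1,0)=0$ and $f(1,\xi_i)=h(i,\chi_i)$ for some colourings $\chi_i$. Linearity gives
$$f(1,\xi_i+\xi_l)=h(i,\chi_i)+h(l,\chi_l).$$
By uniqueness of sums, every $\chi_i\cup\chi_l$ is proper, so the graph is 3-colourable. Conversely, a proper colouring defines a suitable $f$ by the same equations.

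Force the members of $E$. The graph is then 3-colourable iff a computed reduction differs from $E$. The Fdc is constructed in time $p^{O(k)}$.

For (2), take $p=2$ and pad the graph with isolated vertices. Then $\nu=\Theta(k^2)$ and $n=2^{\Theta(k)}$. Time $n^{o(\log n)}$ would be $2^{o(\nu)}$, contrary to ETH.

For (3), by (F2) the class contains $P(p,k,6k)$ for every $k$ and some prime $p$ depending on $k$. A polynomial algorithm then gives circuits of size $p^{O(k)}=2^{O(b)}=2^{O(\nu/k)}$. The implied constants do not depend on $p$ or $k$. Letting $k$ grow proves the assertion. ∎

## 5. Conclusions

For decision rules with formal or property-oriented premises, we have related the cost of attribute reduction to the identities of the premise lattice. For reduced contexts, the discernibility matrix method is classified over all SP-classes. Its worst-case size is polynomial for modular classes of bounded projective rank, superpolynomial but at most quasi-polynomial for the other modular classes, and exponential otherwise.

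Finding one reduction is governed by (Q1) and (Q2). For every SP-class they separate time $s(L)n^{O(1)}$ from NP-hardness with bounded $s(L)$. For finitely generated varieties and meet-semidistributive classes they separate polynomial time from NP-hardness.

We have not determined which of the remaining classes satisfying both identities admit polynomial time. Corollary 4.8, Example 4.9 and Theorem 4.10 show that such classes can be polynomial, NP-hard or, under ETH, strictly in between. Rules with object-oriented premises and reductions of minimum cardinality are also outside the present results.
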